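\documentclass{article}

\usepackage[authoryear,round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,margin=2.4cm]{geometry}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\I}{\mathcal{I}}
\newcommand{\Z}{\mathbb{Z}_{\geq 0}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\mlaf}{\mathrm{AF}_{\mathrm{ml}}}
\newcommand{\caaf}{\mathrm{AF}_{\mathrm{ca}}}
\newcommand{\pdaf}{\mathrm{AF}_{\mathrm{pd}}}
\newcommand{\pcaf}{\mathrm{AF}_{\mathrm{pc}}}

\title{Paired Arc Flow Models \\ for the Colored Bin Packing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the Colored Bin Packing Problem (CBPP), items of $Q$ colors are packed into bins of capacity~$L$ so that neighboring items differ in color. Borges, Schouery and Miyazawa gave an arc flow formulation that attains the set-partition bound and has $\Theta(L^2Q)$ integer variables in the worst case. We give an exact formulation with the same bound that has $O(L^2)$ integer variables, none of them indexed by a color, and total size $O(L^2\log\min\{L,Q\})$. It rests on a characterization of the uncolored packings that can be made feasible by exchanging items of equal length: each color can be tested separately, and only colors that hold the majority of some length matter. As a consequence, an instance with $D$ distinct lengths is equivalent to one with at most $D+3$ colors, and the CBPP is fixed-parameter tractable in $D$. Without this preprocessing, our model is valid for all demand vectors and has size $O(LQ+L^2\log Q)$. We prove that this is optimal, up to a constant factor, among flow formulations on acyclic graphs or hypergraphs that are valid for all demand vectors.
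\end{abstract}

\section{Introduction}

In the \textit{Bin Packing Problem} (BPP), items of given lengths must be distributed among as few bins of capacity $L$ as possible. When identical items are listed once, together with a demand, one speaks of the \textit{Cutting Stock Problem} (CSP). The \textit{Colored Bin Packing Problem} (CBPP) also gives each item one of $Q$ colors, and asks that the contents of each bin can be lined up with no two neighbors of the same color. A typical application is the planning of broadcast time, where two spots of the same kind should not follow each other.

Arc flow models are a standard exact approach to these problems. They have strong linear relaxations and can be passed directly to a solver, but they are large. The BPP needs $O(L^2)$ arcs, and the known models for the CBPP multiply this number by at least $Q$ in the worst case. This paper determines how much of that factor is necessary.

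\subsection{Previous Works}

\citet{dosaE14} introduced the CBPP as an extension of Black and White Bin Packing, which is the case $Q=2$. \citet{balogh15} gave asymptotic approximation schemes for two colors, and \citet{bohm18} studied online algorithms for any number of colors.

The closest work to ours is that of \citet{borges24}, who started the study of exact methods. They showed that a set of items can be ordered feasibly exactly when no color takes more than half of it, rounded up. They then proposed a multilayered arc flow model $\mlaf$, with $O(L^2Q^2)$ arcs, and a color-alternating model $\caaf$, with $O(L^2Q)$ arcs. Their main results (Theorems~2 and~3 of that paper) are that $\caaf$ is exact and that its linear relaxation is as strong as that of $\mlaf$, which gives the set-partition bound.

Since then, \citet{silva24} have designed heuristics for the CBPP, and \citet{boyer27} a branch-and-price algorithm on an exponential model. The pricing problem, a colored knapsack problem, was studied by \citet{ciccarelliHM26} and \citet{ciccarelliF26}. To our knowledge, $\caaf$ remains the smallest known pseudo-polynomial model with the set-partition bound.

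\subsection{Related Works}

The pattern model for the CSP is due to \citet{gilmoreG61}, and the arc flow model to \citet{carvalho99}. Paths that alternate between two kinds of arcs were used for scheduling by \citet{kramer21}. \citet{martin90} extended flow formulations from acyclic graphs to acyclic hypergraphs, which capture general dynamic programs.

We use several classical ideas. For one color, the condition in our characterization is the supply-demand condition of \citet{gale57}. The relation ``$q\neq q'$'' on $Q$ elements can be covered by $O(\log Q)$ rectangles, and this order is necessary \citep{decaen81}; see \citet{vielmaN11} for binary encodings in integer programming. Cutting code words into blocks to save arcs goes back to \citet{lupanov56}. Our lower bound uses the cut-and-paste method for monotone and tropical circuits \citep{jerrumS82,jukna15}.

Recently, \citet{koanaK26} proved that the CSP is fixed-parameter tractable in the number of item types, and \citet{jansenOS26} treated patterns given by an arbitrary polytope. Applied directly to the CBPP, the latter result needs both the number of lengths and the number of colors as parameters.

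\subsection{Our Contributions}

Let $m$ be the number of item types, that is, of pairs of a length and a color, and let $D\le L$ be the number of distinct lengths. The \emph{size} of a model is its total number of variables, constraints and nonzero coefficients.

In Section~\ref{sec-prelim}, we extend the characterization of \citet{borges24} from a single bin to a whole packing (Theorem~\ref{theo:char}). In Section~\ref{sec-pseudo}, we use it twice: to move all color information into continuous variables, and to reduce the number of colors to at most $D+3$. This gives our main result, Theorem~\ref{theo:main}: an exact model with the same relaxation bound as $\caaf$, at most $2LD$ integer variables, and size
\[
O\bigl(L\cdot\min\{m,\;D\log\min\{D,Q\}\}\bigr).
\]
Table~\ref{tab:sizes} compares it with the earlier models. We also obtain fixed-parameter tractability in $D$ alone (Corollary~\ref{cor:fpt}). In Section~\ref{sec-lower}, we show that when all lengths and colors are present, the smallest flow formulation valid for all demands has size $\Theta(LQ+L^2\log Q)$ (Theorem~\ref{theo:lower}). Section~\ref{sec-conclusions} discusses the limits of these results.

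\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
model & integer variables & size & size in terms of $L$ and $Q$\\ \midrule
$\mlaf$ & $O(LmQ)$ & $O(LmQ)$ & $O(L^2Q^2)$\\
$\caaf$ & $O(Lm)$ & $O(Lm)$ & $O(L^2Q)$\\
Theorem~\ref{theo:main} & at most $2LD$ & $O(L\min\{m,D\log\min\{D,Q\}\})$ & $O(L^2\log\min\{L,Q\})$\\ \bottomrule
\end{tabular}
\caption{Exact models with the set-partition bound. The bounds in the first two rows are attained when every length occurs in every color.}\label{tab:sizes}
\end{table}

\section{Preliminaries}\label{sec-prelim}

We write $[k]=\{1,\dots,k\}$ and $\log k=\max\{1,\log_2k\}$. Variables and demands with indices outside their stated range are zero.

\paragraph{Colored Bin Packing Problem (CBPP)}
We are given a capacity $L$, a set $\I\subseteq[L]\times[Q]$ of $m$ item types, and a demand $d_{\ell q}\in\Z$ for each $(\ell,q)\in\I$. Thus there are $d_{\ell q}$ items of length $\ell$ and color $q$. Every color occurs in $\I$, so $Q\le m$. A \emph{packing} divides the items into bins, each of which has total length at most $L$ and admits a \emph{color-alternating} order, one in which neighbors differ in color. The least number of bins is $\OPT(d)$.

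\medskip
Let $\Lambda$ be the set of lengths in $\I$, so that $D=|\Lambda|$. Let $n_\ell=\sum_qd_{\ell q}$ and $n=\sum_\ell n_\ell$. For $S\subseteq\Lambda$, put $d_q(S)=\sum_{\ell\in S}d_{\ell q}$.

By Theorem~1 of \citet{borges24}, a set of $k$ items has a color-alternating order if and only if no color occurs more than $\lceil k/2\rceil$ times in it. The possible contents of a bin, called \emph{patterns}, are therefore the vectors $p\in\Z^{\I}$ with
\begin{equation}\label{eq:pattern}
\sum_{(\ell,q)\in\I}\ell\,p_{\ell q}\le L
\qquad\text{and}\qquad
2\sum_{\ell}p_{\ell q}\le 1+\sum_{u\in\I}p_u\quad\text{for } q\in[Q].
\end{equation}
The zero vector is a pattern. As usual for arc flow models, patterns are not required to satisfy $p\le d$. The \emph{set-partition bound} is
\[
\LP(d)=\min\Bigl\{\sum_p\lambda_p:\ \sum_p\lambda_p\,p=d,\ \lambda\ge0\Bigr\},
\]
where $p$ ranges over all patterns. For every positive integer $K$ we have $\OPT(Kd)\ge K\,\LP(d)$, with equality when $K$ clears the denominators of a rational optimal $\lambda$. Hence
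\begin{equation}\label{eq:scaling}
\LP(d)=\min_{K\ge1}\OPT(Kd)/K.
\end{equation}

A \emph{pair} will always mean two items of different colors. We need two standard facts about pairs.

\begin{lemma}\label{lemma:pairs}
(a) A set of items has a color-alternating order if and only if it can be split into pairs and at most one unpaired item.

(b) Let $X$ and $Y$ be disjoint sets of $b$ items each. If no color occurs more than $b$ times in $X\cup Y$, then $X$ can be matched to $Y$ in $b$ pairs.
\end{lemma}

\begin{proof}
For (a), cut a color-alternating order into consecutive pairs. Conversely, if $k$ items are split as stated, then each color occurs at most $\lceil k/2\rceil$ times.

For (b), we check Hall's condition. A subset of $X$ containing two colors has all of $Y$ as its neighborhood. If a subset consists of $k$ items of color $q$, then $Y$ has at most $b-k$ items of color $q$, so the subset has at least $k$ neighbors.
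\end{proof}

Suppose now that we have decided which lengths go together, but not which item of each length goes where. The next definition describes this situation.

\begin{definition}
A \emph{slot system} consists of a finite set $J$ of \emph{groups}, numbers $a_{j\ell}\in\Z$ of slots of length $\ell$ in group $j$, and limits $b_j\in\Z$. Writing $a_j(S)=\sum_{\ell\in S}a_{j\ell}$, we require that $\sum_ja_{j\ell}=n_\ell$ for all $\ell\in\Lambda$ and $a_j(\Lambda)\le2b_j$ for all $j\in J$. A \emph{fractional coloring} is a vector $w\ge0$, indexed by $j\in J$ and $(\ell,q)\in\I$, such that
\begin{equation}\label{eq:coloring}
\sum_qw_{j\ell q}=a_{j\ell},\qquad \sum_jw_{j\ell q}=d_{\ell q},\qquad \sum_\ell w_{j\ell q}\le b_j
\end{equation}
for all values of the free indices. A \emph{coloring} is a fractional coloring with integer entries. It puts one item in each slot, with at most $b_j$ items of any one color in group $j$.
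\end{definition}

A packing that ignores colors is a slot system, with the bins as groups and $b_j=\lceil a_j(\Lambda)/2\rceil$. Its colorings are the feasible packings obtained from it by exchanging items of equal length.

Call a color $q$ \emph{heavy} if $d_{\ell q}>n_\ell/2$ for some length $\ell$, and \emph{light} otherwise. There are at most $D$ heavy colors. For example, let $L=10$, with two red items of length $6$, one red item of length $4$ and one blue item of length~$4$. Only red is heavy. The packing $(6,4),(6,4)$ has no coloring, because it has room for two red items and there are three. The following theorem says that obstacles of this kind are the only ones.

\begin{theorem}\label{theo:char}
For every slot system, the following are equivalent:
\begin{enumerate}
\item it has a coloring;
\item it has a fractional coloring;
\item for every heavy color $q$ and every $S\subseteq\Lambda$,
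\begin{equation}\label{eq:hall}
d_q(S)\le\sum_{j\in J}\min\{a_j(S),b_j\}.
\end{equation}
\end{enumerate}
When they hold, a coloring can be found in time polynomial in $n$ and the size of the system.
\end{theorem}

The first statement trivially implies the second. The next three lemmas close the cycle.

\begin{lemma}
If there is a fractional coloring, then \eqref{eq:hall} holds for all $q$ and $S$.
\end{lemma}

\begin{proof}
By \eqref{eq:coloring}, the sum $\sum_{\ell\in S}w_{j\ell q}$ is at most $a_j(S)$ and at most $b_j$. Add over $j$.
\end{proof}

\begin{lemma}
If $q$ is light, then \eqref{eq:hall} holds for all $S$.
\end{lemma}

\begin{proof}
Since $b_j\ge a_j(\Lambda)/2\ge a_j(S)/2$, the right-hand side is at least $\sum_ja_j(S)/2=\sum_{\ell\in S}n_\ell/2\ge d_q(S)$.
\end{proof}

\begin{lemma}
If \eqref{eq:hall} holds for all $q$ and $S$, then a coloring exists and can be found in the stated time.
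\end{lemma}

\begin{proof}
Put the items arbitrarily into slots of their own length. This gives an integer $w$ that satisfies the equations in \eqref{eq:coloring}. Let $w_{jq}=\sum_\ell w_{j\ell q}$, and define the total excess
\[
\Phi=\sum_{j,q}\max\{0,\,w_{jq}-b_j\}\le n.
\]
It suffices to show how to decrease $\Phi$ while it is positive.

Choose $j_0$ and $q$ with $w_{j_0q}>b_{j_0}$. Form a digraph on the groups and the lengths, with an arc $j\to\ell$ if $w_{j\ell q}>0$ and an arc $\ell\to j$ if $w_{j\ell q}<a_{j\ell}$. Let $R$ and $S$ be the sets of groups and lengths reachable from~$j_0$. In a group of $R$, every item of color $q$ has its length in $S$. In a group outside $R$, every item with length in $S$ has color $q$. Therefore
\[
d_q(S)=\sum_{j\in R}w_{jq}+\sum_{j\notin R}a_j(S).
\]
If $w_{jq}\ge b_j$ held for all $j\in R$, the strict inequality at $j_0$ would contradict \eqref{eq:hall}. So some reachable group $j$ has $w_{jq}<b_j$.

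Let $j_0,\ell_1,j_1,\dots,\ell_k,j_k$ be a shortest path to such a group. For each $i\in[k]$, exchange an item of length $\ell_i$ and color $q$ in group $j_{i-1}$ with an item of length $\ell_i$ and another color in group $j_i$. The lengths $\ell_i$ are distinct, so no item is moved twice.

The number of items of color $q$ falls by one in $j_0$, rises to at most $b_{j_k}$ in $j_k$, and does not change elsewhere. Thus the excess of $q$ falls by one. It remains to consider the other colors. Their items enter only the groups $j_0,\dots,j_{k-1}$. By the choice of the path, each such group $j$ holds at least $b_j$ items of color $q$ after the exchanges. It therefore holds at most $a_j(\Lambda)-b_j\le b_j$ items of all other colors together, and none of these colors has an excess there. Hence $\Phi$ decreases.
\end{proof}

\section{Pseudo Polynomial Models}\label{sec-pseudo}

We first recall $\caaf$. Its vertices are $0,\dots,L$, and each type $(\ell,q)$ has an arc of color $q$ from $i$ to $i+\ell$ for every $i\le L-\ell$. Each arc carries an integer variable. At each inner vertex, the flow entering in a color may not exceed the flow leaving on loss arcs and arcs of other colors. So the model compares every item with both of its neighbors.

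By Lemma~\ref{lemma:pairs}(a), it is enough to compare each item with one partner. Each item then takes part in the color constraints of at most one vertex, which is the situation of Theorem~\ref{theo:char}. We build two models on this observation.

\subsection{Paired Arc Flow}

The graph has a source, \emph{closed} vertices $0,\dots,L$, which lie between pairs, and \emph{open} vertices $1^\circ,\dots,(L-1)^\circ$, which lie in the middle of a pair. Its arcs have no colors:
\begin{itemize}
\item for $\ell\in\Lambda\cup\{0\}$, a \emph{start arc} from the source to $\ell$, with flow $s_\ell$, represents an unpaired item of length $\ell$, or no item if $\ell=0$;
\item for $j\in[L-1]$ and $\ell\in\Lambda$ with $\ell\le j$, an \emph{opening arc} from $j-\ell$ to $j^\circ$ has flow $x_{j\ell}$;
\item for $j\in[L-1]$ and $\ell\in\Lambda$ with $j+\ell\le L$, a \emph{closing arc} from $j^\circ$ to $j+\ell$ has flow $y_{j\ell}$.
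\end{itemize}
A path may end at any closed vertex. Both models minimize $z$ subject to the following \emph{core}:
\begin{align}
\sum_{\ell\in\Lambda\cup\{0\}}s_\ell&=z,\label{core:source}\\
s_i+\sum_{\ell}y_{i-\ell,\ell}&\ge\sum_\ell x_{i+\ell,\ell}&&\text{for }0\le i\le L,\label{core:closed}\\
\sum_\ell x_{j\ell}=\sum_\ell y_{j\ell}&=b_j&&\text{for }j\in[L-1],\label{core:open}\\
s_\ell+\sum_j(x_{j\ell}+y_{j\ell})&=n_\ell&&\text{for }\ell\in\Lambda,\label{core:demand}\\
s_\ell,\ x_{j\ell},\ y_{j\ell}&\in\Z.\label{core:int}
\end{align}
Constraints~\eqref{core:source}--\eqref{core:open} describe $z$ paths, of which $b_j$ pass through $j^\circ$. Constraints~\eqref{core:demand} provide one slot for each item. The variables in \eqref{core:int} will be the only ones declared integer. Their number is at most $D+1+2D(L-1)\le2LD$.

A solution of the core defines a slot system with groups $0,\dots,L-1$. Group $0$ collects the unpaired items: $a_{0\ell}=s_\ell$ for $\ell\in\Lambda$, and $b_0=a_0(\Lambda)$, so its limit imposes nothing. For $j\ge1$, group $j$ collects the items next to $j^\circ$: $a_{j\ell}=x_{j\ell}+y_{j\ell}$, so $a_j(\Lambda)=2b_j$.

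\begin{lemma}\label{lemma:decompose}
If the slot system of a solution of the core has a fractional coloring, then there is a packing with at most $z$ bins. It can be found in time polynomial in $L$, $m$ and $n$.
\end{lemma}

\begin{proof}
Theorem~\ref{theo:char} gives a coloring. Assign the items of group $0$ to the units of flow on the start arcs, according to length. Likewise, assign the items of each group $j\ge1$ to the units of flow on the arcs at~$j^\circ$. Then $b_j$ items enter $j^\circ$ and $b_j$ items leave it, and no color occurs more than $b_j$ times among them. Lemma~\ref{lemma:pairs}(b) matches them into pairs. A pair with entering length $\ell$ and leaving length $\ell'$ runs from the closed vertex $j-\ell$ to the closed vertex $j+\ell'$.

Begin with $z$ bins, one for each unit of flow on a start arc, holding the corresponding item if there is one. Process $i=0,\dots,L$ in order. When $i$ is reached, the number of bins with load $i$ is the left-hand side of \eqref{core:closed}, and the number of pairs starting at $i$ is its right-hand side. So we can append these pairs to distinct bins of load $i$. At the end every item is packed, every load is at most $L$, and every bin consists of pairs and at most one unpaired item. Apply Lemma~\ref{lemma:pairs}(a).
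\end{proof}

The \emph{direct} paired model $\pdaf$ consists of the core, continuous variables $w\ge0$, and Constraints~\eqref{eq:coloring} for this slot system, with the redundant limit of group $0$ omitted. Its size is $O(Lm)$.

\subsection{Color-Coded Arc Flow}

Model $\pdaf$ has few integer variables, but it is about as large as $\caaf$. We now replace $w$ by a smaller certificate that a fractional coloring exists. To certify that two colors differ, it suffices to name a bit in which they differ.

Let $\kappa=\lceil(\log Q)/3\rceil$. Give each color $q$ a distinct triple $(c_1(q),c_2(q),c_3(q))$ of words in $\{0,1\}^\kappa$. A \emph{test} is a triple $t=(r,k,\varepsilon)\in[3]\times[\kappa]\times\{0,1\}$, and $q$ \emph{passes} $t$ if the $k$-th bit of $c_r(q)$ is $\varepsilon$. The opposite test is $\bar t=(r,k,1-\varepsilon)$. Each color passes exactly one of $t$ and $\bar t$. If $q\ne q'$, there is a test $t$ such that $q$ passes $t$ and $q'$ passes $\bar t$.

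The \emph{coded} paired model $\pcaf$ consists of the core, nonnegative continuous variables $x^t_{j\ell}$, $y^t_{j\ell}$, $\alpha_{\ell qr}$ and $\beta_{\ell r\omega k}$, and the constraints
\begin{align}
\sum_tx^t_{j\ell}=x_{j\ell},\qquad\sum_ty^t_{j\ell}&=y_{j\ell}&&\text{for all opening and closing arcs},\label{code:split}\\
\sum_\ell x^t_{j\ell}&=\sum_\ell y^{\bar t}_{j\ell}&&\text{for }j\in[L-1]\text{ and all }t,\label{code:opposite}\\
\sum_{r=1}^3\alpha_{\ell qr}&\le d_{\ell q}&&\text{for }(\ell,q)\in\I,\label{code:supply}\\
\sum_{q:\,c_r(q)=\omega}\alpha_{\ell qr}&=\sum_{k=1}^\kappa\beta_{\ell r\omega k}&&\text{for }\ell\in\Lambda,\ r\in[3],\ \omega\in\{0,1\}^\kappa,\label{code:word}\\
\sum_{\omega:\,\omega_k=\varepsilon}\beta_{\ell r\omega k}&=\sum_j(x^t_{j\ell}+y^t_{j\ell})&&\text{for }\ell\in\Lambda\text{ and all }t=(r,k,\varepsilon).\label{code:test}
\end{align}
Constraints~\eqref{code:split} divide the flow on each arc among the tests, and Constraints~\eqref{code:opposite} give opposite tests to the two halves of a pair. Constraints~\eqref{code:supply}--\eqref{code:test} send each paired item first to one of its three words and then to a test that this word passes. This last part is shared by all positions $j$, which is the source of the saving.

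\begin{lemma}\label{lemma:size}
Model $\pcaf$ has size $O(m+LD\log Q)$.
\end{lemma}

\begin{proof}
Each variable appears in a bounded number of constraints. There are $6\kappa$ tests, so the numbers of variables and constraints are $O(LD\kappa+m+D\kappa2^\kappa)$, where $2^\kappa\le2Q^{1/3}$. If $Q^{1/3}\le L$, the last term is $O(LD\kappa)$. Otherwise $D\le L<Q^{1/3}$, and the last term is $O(Q^{2/3}\log Q)=O(Q)=O(m)$.
\end{proof}

\begin{lemma}\label{lemma:decode}
The slot system of every solution of $\pcaf$ has a fractional coloring.
\end{lemma}

\begin{proof}
We read $0/0$ as $0$. For $(\ell,q)\in\I$ and a test $t=(r,k,\varepsilon)$ passed by $q$, let $\omega=c_r(q)$ and
\[
\mu_{\ell qt}=\alpha_{\ell qr}\,\frac{\beta_{\ell r\omega k}}{\sum_{k'}\beta_{\ell r\omega k'}}.
\]
Let $\mu_{\ell qt}=0$ if $q$ does not pass $t$. Put $v^t_{j\ell}=x^t_{j\ell}+y^t_{j\ell}$ and $V_{\ell t}=\sum_jv^t_{j\ell}$. Constraints~\eqref{code:supply}--\eqref{code:test} give
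\[
\sum_t\mu_{\ell qt}\le d_{\ell q}\qquad\text{and}\qquad\sum_q\mu_{\ell qt}=V_{\ell t}.
\]
Define
\[
w_{0\ell q}=d_{\ell q}-\sum_t\mu_{\ell qt},\qquad
w_{j\ell q}=\sum_tv^t_{j\ell}\,\frac{\mu_{\ell qt}}{V_{\ell t}}\quad\text{for }j\ge1.
\]
Then $w\ge0$ and $\sum_jw_{j\ell q}=d_{\ell q}$. For $j\ge1$, Constraints~\eqref{code:split} give $\sum_qw_{j\ell q}=\sum_tv^t_{j\ell}=a_{j\ell}$. By \eqref{core:demand}, we also have $\sum_qw_{0\ell q}=n_\ell-\sum_tV_{\ell t}=s_\ell$.

It remains to check the limits for $j\ge1$. Let $T(q)$ be the set of tests passed by $q$. Using $\mu_{\ell qt}\le V_{\ell t}$ and then \eqref{code:opposite}, we get
\[
\sum_\ell w_{j\ell q}\le\sum_{t\in T(q)}\sum_\ell(x^t_{j\ell}+y^t_{j\ell})
=\sum_{t\in T(q)}\sum_\ell(x^t_{j\ell}+x^{\bar t}_{j\ell})
=\sum_\ell x_{j\ell}=b_j,
\]
since $T(q)$ contains exactly one of any two opposite tests.
\end{proof}

\begin{lemma}\label{lemma:back}
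A packing with $z$ bins gives solutions of $\pdaf$ and $\pcaf$ with value $z$.
\end{lemma}

\begin{proof}
The constraints are linear and homogeneous in the variables and $d$ together, so solutions can be added. It is therefore enough to treat one bin, with $z=1$ and $d$ equal to its pattern. Split the bin as in Lemma~\ref{lemma:pairs}(a). Set $s_\ell=1$ if there is an unpaired item of length $\ell$, and $s_0=1$ otherwise. Place the pairs one after another behind it. If the pair $(\ell,q),(\ell',q')$ starts at position $i$, let $j=i+\ell$ and set $x_{j\ell}=y_{j\ell'}=b_j=1$. Different pairs have different values of $j$, and the core is satisfied.

For $\pdaf$, put the unpaired item in group $0$ and each pair in its group $j$. This is a coloring.

For $\pcaf$, choose for each pair a test $t=(r,k,\varepsilon)$ such that $q$ passes $t$ and $q'$ passes $\bar t$. Set $x^t_{j\ell}=y^{\bar t}_{j\ell'}=1$. Add one to each of $\alpha_{\ell qr}$, $\beta_{\ell,r,c_r(q),k}$, $\alpha_{\ell'q'r}$ and $\beta_{\ell',r,c_r(q'),k}$. Each pair contributes equally to both sides of every equation in \eqref{code:split}--\eqref{code:test}, and each item is counted at most once in \eqref{code:supply}.
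\end{proof}

Lemmas~\ref{lemma:decompose}, \ref{lemma:decode} and~\ref{lemma:back} prove the following.

\begin{theorem}\label{theo:exact}
For every $d\in\Z^\I$, both $\pdaf$ and $\pcaf$ have optimal value $\OPT(d)$.
\end{theorem}

\subsection{Comparing the Linear Relaxations}

Neither the pairing nor the encoding weakens the bound. As in Theorem~3 of \citet{borges24}, we compare the models before any vertices are deleted by normal-pattern preprocessing.

\begin{theorem}\label{theo:lp}
The linear relaxations of $\pdaf$, $\pcaf$, $\caaf$ and $\mlaf$ all have optimal value $\LP(d)$.
\end{theorem}

\begin{proof}
All four models are exact, by Theorem~\ref{theo:exact} and by \citet{borges24}, and their constraints are homogeneous in the variables and $d$. Let $z^*$ be the relaxation value of one of them. Dividing an optimal integer solution for $Kd$ by $K$ shows that $z^*\le\OPT(Kd)/K$ for every $K$. Conversely, a rational optimal solution of the relaxation becomes an integer solution for $Kd$ when multiplied by a suitable $K$. For this $K$ we have $\OPT(Kd)\le Kz^*$. Now apply \eqref{eq:scaling}.
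\end{proof}

\subsection{Color Reduction}

The size of $\pcaf$ still grows with $Q$. We remove this dependence by using the fact that the third statement of Theorem~\ref{theo:char} does not mention light colors.

Let $h\le\min\{D,Q\}$ be the number of heavy colors. The \emph{reduced instance} $d'$ keeps all items of heavy colors and recolors the others with at most three new colors, as follows. Suppose that $e_\ell>0$ items of length $\ell$ have light colors. Then $n_\ell\ge2$, since an item that is alone in its length has a heavy color. Hence $k_\ell=\lfloor n_\ell/2\rfloor$ satisfies $3k_\ell\ge n_\ell\ge e_\ell$. Divide these items into $\lceil e_\ell/k_\ell\rceil\le3$ batches of at most $k_\ell$ items, and give the $i$-th batch the $i$-th new color. Finally, discard unused types and colors. Once the types are sorted by length, this takes $O(m)$ arithmetic operations.

\begin{lemma}\label{lemma:reduce}
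The reduced instance has at most $\min\{Q,h+3\}$ colors and at most $\min\{m,D(h+3)\}$ types. A packing of either instance can be turned into a packing of the other with the same number of bins, in time polynomial in $m$ and $n$. Moreover, $\OPT(d')=\OPT(d)$ and $\LP(d')=\LP(d)$.
\end{lemma}

\begin{proof}
A light color has at most $k_\ell$ items of length $\ell$, so at least $\lceil e_\ell/k_\ell\rceil$ light colors occurred in that length. Thus neither the number of types nor the number of colors grows. The other two bounds are immediate.

The new colors are light. Hence $d$ and $d'$ have the same numbers $n_\ell$, the same heavy colors, and the same demands in those colors. They therefore have the same slot systems, and the third statement of Theorem~\ref{theo:char} reads identically for both. Given a packing of one instance, apply the theorem to the slot system formed by its bins. This gives a packing of the other, so $\OPT(d')=\OPT(d)$. Scaling the demands does not change which colors are heavy, so the same argument gives $\OPT(Kd')=\OPT(Kd)$ for all $K$. Equation~\eqref{eq:scaling} then gives $\LP(d')=\LP(d)$.
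\end{proof}

We can now state the main result.

\begin{theorem}\label{theo:main}
From every CBPP instance one can construct, in time polynomial in $L$ and the input length, a mixed integer linear program with at most $2LD$ integer variables and size
\[
O\bigl(L\cdot\min\{m,\ D\log\min\{D,Q\}\}\bigr),
\]
whose optimal value is $\OPT(d)$ and whose linear relaxation has the same value as that of $\caaf$. Every feasible solution of value $z$ yields a packing with at most $z$ bins, in time polynomial in $L$, $m$ and $n$.
\end{theorem}

\begin{proof}
Build the smaller of $\pdaf$ and $\pcaf$ for the reduced instance. The first has size $O(Lm)$. The reduced instance has at most $D(D+3)\le4LD$ types and at most $\min\{Q,D+3\}$ colors, so the second has size $O(LD\log\min\{D,Q\})$ by Lemma~\ref{lemma:size}. The two values are given by Theorems~\ref{theo:exact} and~\ref{theo:lp} and Lemma~\ref{lemma:reduce}. The packing is obtained from Lemmas~\ref{lemma:decode}, \ref{lemma:decompose} and~\ref{lemma:reduce}.
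\end{proof}

The reduction is also useful when $L$ is too large for pseudo-polynomial models. We use the unit-cost case of Theorem~1 of \citet{jansenOS26}. Given a rational polytope $P\subseteq\mathbb{R}^k$, described by inequalities, and an integer vector $d$, their algorithm writes $d$ as a sum of as few integer points of $P$ as possible, with repetitions allowed, or reports that no such sum exists. Its running time is $2^{2^{O(k)}}$ times a polynomial in the input length.

\begin{corollary}\label{cor:fpt}
For any number of colors, and with all numbers encoded in binary, $\OPT(d)$ can be computed in time $2^{2^{O(D^2)}}$ times a polynomial in the input length.
\end{corollary}

\begin{proof}
Apply that algorithm to $d'$ and the polytope given by $p\ge0$ and \eqref{eq:pattern} for the reduced instance. Here $k\le D(D+3)$.
\end{proof}

\section{Hypergraph Flow Models}\label{sec-lower}

In this section, we show that the logarithm in Lemma~\ref{lemma:size} cannot be removed by choosing a different network. We work with the hypergraph flow formulations of \citet{martin90}.

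\subsection{Pattern Networks}

A \emph{pattern network} over $\I$ has a finite set of nodes. Among them are the types in $\I$, called \emph{terminals}, and a root $\rho\notin\I$. Each hyperarc is a \emph{rule} $v\to B$, where $v$ is not a terminal and the \emph{body} $B$ is a list of at most two nodes. The network is acyclic: its nodes can be ordered so that, in every rule, $v$ precedes the nodes of $B$. A body with $k>2$ nodes can be simulated by $k-1$ rules, so the restriction to two nodes changes the size only by a constant factor.

A \emph{derivation} from a node is a tree obtained by applying a rule to that node and then to each new node that is not a terminal. Its \emph{yield} is the vector in $\Z^\I$ that counts its terminal leaves. Let $\Gamma$ be the set of yields of derivations from $\rho$.

The \emph{flow formulation} of the network has a nonnegative integer variable for each rule, and it minimizes an integer variable $z\ge0$. The inflow of a node is the total flow on rules whose bodies contain it, counted with multiplicity, plus $z$ at the root. Each terminal $u$ must have inflow $d_u$. At any other node $v$, the inflow must equal the total flow on the rules $v\to B$. Expanding the nodes in order decomposes an integer solution into $z$ derivations from $\rho$. By scaling, the linear relaxation therefore has value
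\begin{equation}\label{eq:gamma}
\min\Bigl\{\sum_{g\in\Gamma}\lambda_g:\ \sum_{g\in\Gamma}\lambda_g\,g=d,\ \lambda\ge0\Bigr\}.
\end{equation}
Ordinary arc flow models, such as $\mlaf$, are a special case: an arc from $v$ to $v'$ that packs $u$ is the rule $v\to(u,v')$, and a sink has a rule with empty body.

We call a network \emph{valid} if its flow formulation has optimal value $\OPT(d)$ for all $d\in\Z^\I$, or if its relaxation has value $\LP(d)$ for all $d\in\Z^\I$. Either property suffices for the lower bound, and our construction has both.

\begin{lemma}\label{lemma:network}
There is a pattern network with $O(m+LD\log Q)$ rules for which $\Gamma$ is exactly the set of patterns.
\end{lemma}

\begin{proof}
We rewrite $\pcaf$ as a network. Take the following rules, for all $u=(\ell,q)\in\I$, all tests $t$, and all other indices in the ranges used in that model:
\begin{align*}
\rho&\to(C_0), & \rho&\to(u,C_\ell), & C_i&\to(\,),\\
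C_{j-\ell}&\to(T_{\ell,t},O_{j,t}), & O_{j,t}&\to(T_{\ell,\bar t},C_{j+\ell}),\\
T_{\ell,(r,k,\omega_k)}&\to(W_{\ell,r,\omega}), & W_{\ell,r,c_r(q)}&\to(u).
\end{align*}
The node $T_{\ell,t}$ derives exactly the single items of length $\ell$ whose color passes $t$. Hence the root derives exactly the multisets of total length at most $L$ that consist of pairs and at most one unpaired item. These are the patterns, by Lemma~\ref{lemma:pairs}(a). The rules are counted as in Lemma~\ref{lemma:size}.
\end{proof}

\subsection{A Matching Lower Bound}

For the rest of this section, let $Q\ge2$ and $\I=[L]\times[Q]$. A \emph{full triple} is a pattern with three items whose lengths are distinct, lie strictly between $L/4$ and $L/2$, and add up to $L$.

\begin{lemma}\label{lemma:gamma}
In a valid network, every element of $\Gamma$ is a pattern, and every full triple belongs to $\Gamma$.
\end{lemma}

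\begin{proof}
Let $g\in\Gamma$. The flow formulation has a solution of value $1$ for $d=g$, so either form of validity gives $\LP(g)\le1$. Thus $g$ is a convex combination of patterns, including the zero pattern. It satisfies \eqref{eq:pattern} and is therefore a pattern.

Now let $p$ be a full triple. Either form of validity shows that \eqref{eq:gamma} is at most $1$ for $d=p$. Take $g\in\Gamma$ with $\lambda_g>0$ in an optimal solution. Then $g$ uses only the three types of $p$. Every element of $\Gamma$ has length at most $L$ and $p$ has length $L$, so $g$ has length exactly $L$. It follows that $g$ has three items. Three copies of one type do not form a pattern. Two copies of one type and one of another do not have length $L$, since the three lengths are distinct. Hence $g=p$.
\end{proof}

Consider a derivation of a full triple, and a lowest tree node with at least two terminals below it. The rule applied there has two nodes in its body, each of which derives one item. We call this rule the \emph{fork} of the derivation. It cuts the derivation into three \emph{parts} with one item each: the two subtrees below the fork, and the rest of the tree. If two derivations have the same fork, then replacing a part of one by the corresponding part of the other gives another derivation from the root.

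\begin{lemma}\label{lemma:fork}
In a valid network, if derivations of two full triples have the same fork, then the items in corresponding parts have equal lengths.
\end{lemma}

\begin{proof}
Otherwise, replace the part with the shorter item by the corresponding part with the longer one. The resulting yield has length greater than $L$, contrary to Lemma~\ref{lemma:gamma}.
\end{proof}

\begin{lemma}\label{lemma:log}
Let $L/4<\ell_1<\ell_2<\ell_3<L/2$ be integers with sum $L$. In a valid network, at least $\log_2Q$ rules are forks of full triples with these lengths.
\end{lemma}

\begin{proof}
For $q\ne q'$, the items $(\ell_1,q),(\ell_2,q),(\ell_3,q')$ form a full triple. By Lemma~\ref{lemma:gamma} it has a derivation. Fix one, and let $R(q,q')$ be its fork.

We claim that $R(q,q')\ne R(q',q'')$ whenever $q\ne q'$ and $q'\ne q''$. Suppose that these forks are equal. By Lemma~\ref{lemma:fork}, the items of length $\ell_3$ lie in corresponding parts of the two derivations. Substituting this part of the first derivation into the second gives the yield $(\ell_1,q'),(\ell_2,q'),(\ell_3,q')$. It is not a pattern, which contradicts Lemma~\ref{lemma:gamma}.

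Let $F_q=\{R(q,q'):q'\ne q\}$. The claim shows that $R(q,q')\in F_q\setminus F_{q'}$ for all $q\ne q'$. So the $Q$ sets $F_q$ are distinct, and their union has at least $\log_2Q$ elements.
\end{proof}

\begin{theorem}\label{theo:lower}
For $Q\ge2$, the least number of rules in a valid pattern network over $[L]\times[Q]$ is
\[
\Theta(LQ+L^2\log Q).
\]
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lemma:network} with $m=LQ$ and $D=L$. For the lower bound, each terminal must occur in some body, since otherwise a positive demand for it could not be met. So there are at least $LQ/2$ rules, which already proves the claim for $L<24$.

For $L\ge24$, choose integers $\ell_1\in(L/4,\,7L/24]$ and $\ell_2\in(7L/24,\,L/3]$. Then $\ell_3=L-\ell_1-\ell_2$ lies in $[3L/8,\,11L/24)$, and Lemma~\ref{lemma:log} applies. There are at least $\lfloor L/24\rfloor^2$ choices. They give different sets of lengths, so by Lemma~\ref{lemma:fork} they share no fork. Hence there are at least $\lfloor L/24\rfloor^2\log_2Q$ rules. The larger of the two lower bounds is $\Omega(LQ+L^2\log Q)$.
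\end{proof}

Theorem~\ref{theo:main} avoids the term $LQ$ because the color reduction reads the demands before the model is built.

\section{Concluding Remarks}\label{sec-conclusions}

We have shown that the CBPP has an exact model with the set-partition bound whose size exceeds the $O(LD)$ bound for the uncolored arc flow model by only a logarithmic factor, whatever the number of colors. Its number of integer variables is $O(LD)$, as in the uncolored case.

The results are theoretical, and we report no experiments. The saving comes from lengths that occur in many colors. The bound on integer variables improves on that of $\caaf$ when $m$ is large compared with $D$, and the bound on size improves when $m$ is large compared with $D\log\min\{D,Q\}$. For computation, it may be preferable to keep only the core and to add the linear inequalities expressed by \eqref{eq:hall} as cuts. They can be separated with one minimum cut computation per heavy color.

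Theorem~\ref{theo:lower} concerns flow formulations whose network does not depend on the demands. It does not cover arbitrary linear programs, including flows with side constraints such as those of $\caaf$. We leave open whether such a program can attain the set-partition bound for all demands with size $O(LQ+L^2)$.

\end{document}
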